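# Achievable Regret in Hilbert Spaces: Minimax Values and Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regret bounds, as functions of the norm of the comparator, are achievable for online linear optimization in a Hilbert space. In every dimension $d\ge2$, regret $(\rho(\|u\|)+o(1))\sqrt T$ is achievable with known horizon $T$ if and only if
$$\mathbb E\,\rho^*\Big(\sqrt{\beta_\sigma^2+1-\sigma}\Big)\le0$$
for every stopping time $\sigma\le1$ of a one-dimensional Brownian motion $\beta$. In that case regret $\rho(\|u\|)\sqrt{T+\frac14\log T+0.58}$ is achievable for every $T$. This yields an optimal reduction from Hilbert spaces to the line. When the horizon is unknown and gradient bounds are announced each round, we characterize all achievable bounds that are concave in time, with no error term. For these bounds dimension costs nothing, whereas with a known horizon it costs a factor of up to $\sqrt{\pi/2}$.

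## 1 Introduction

An unconstrained online learner cannot have uniformly small regret. It must trade regret against nearby comparators for regret against distant ones. Its guarantee is therefore a function of $U=\|u\|$, and the basic question is which functions are possible.

Particular tradeoffs are well understood. Following Streeter and McMahan (2012) and Orabona (2013), McMahan and Orabona (2014) obtained the optimal rate $U\sqrt{T\log(UT+1)}$ under constant regret at the origin. Zhang et al. (2022) obtained the optimal leading constant for large $U$ when the origin is allowed regret of order $\sqrt T$. On the line, *all* tradeoffs are understood: a bound is achievable exactly when its conjugate has nonpositive mean under a simple random walk (Cover, 1966; McMahan and Abernethy, 2013). Zhang and Ramdas (2026) realize these tradeoffs efficiently on an interval, up to an additive $O(\log T)$.

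To our knowledge, no comparable criterion was available even in the plane. General duality results express achievability as a supremum over vector martingales (Abernethy et al., 2009; Foster et al., 2015, 2018), but do not evaluate it. McMahan and Orabona (2014) evaluated it under two opposite differential conditions on the benchmark. Under one, the adversary always plays orthogonally to the sum of its past plays, as in Abernethy et al. (2008). Under the other, it always plays parallel to that sum. Many natural problems satisfy neither, including minimizing regret on a ball subject to a budget on the total loss.

In Section 4 we solve the game for every radial convex benchmark, up to lower-order terms. *It suffices for the adversary to play parallel until a stopping time, and orthogonally from then on.* The proof has two ingredients. The first is a Normal approximation for arbitrary convex benchmarks, with variance $T+O(\log T)$ in place of the $\pi T/2$ of McMahan and Orabona. The second is a coupling that reduces a continuous vector martingale to a stopped scalar Brownian motion.

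Sections 5 and 6 characterize the achievable bounds for known and unknown horizons. They also determine the cost of passing from the line to a Hilbert space. The reduction of Orabona and Pál (2016) loses nothing, but needs potentials satisfying the parallel condition. That of Cutkosky and Orabona (2018) applies to any algorithm, but adds a term of order $U\sqrt T$. We give the optimal reduction for a known horizon, and show that no added term is needed for anytime bounds that are concave in time. Table 1 summarizes the comparison. Our results concern what is achievable, and we make no new claims about running time.

| | Setting | Result | Source |
|---|---|---|---|
| | **Value for the benchmark $f(\lVert\theta\rVert)$** | | |
| (A) | $d=1$ | $\mathbb Ef(\lvert x_T\rvert)$ | Cover (1966); McMahan and Abernethy (2013) |
| (B) | $d\ge2$, orthogonal case | $f(\sqrt T)$ | McMahan and Orabona (2014) |
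| (C) | $d\ge2$, parallel case | $\mathbb Ef(\lvert x_T\rvert)$ | McMahan and Orabona (2014) |
| (D) | $d\ge2$, general case | $\sup_{\sigma\le T}\mathbb Ef(\sqrt{\beta_\sigma^2+T-\sigma})$ | Theorem 2 |
| | **Regret obtained from a scalar bound $r(U,t)$** | | |
| (E) | any $r$ | $r(U,T)+O(U\sqrt T)$ | Cutkosky and Orabona (2018) |
| (F) | any $r$, known $T$ | $\sup_{U'\le U,\,t\le T}\big[r(U',t)+\sqrt{(U^2-U'^2)(T-t)}\big]$ | Corollary 7 |
| (G) | anytime $r$, concave in $t$ | $r(U,T)$ | Theorem 9 |

*Table 1: Here $x_T$ is a simple random walk. Rows (D) and (F) hold up to explicit lower-order terms. Row (G) is exact in the game with announced gradient bounds.*

## 2 Notation and Setting

Let $\mathcal H$ be a real Hilbert space of dimension $1\le d\le\infty$. In round $t$ a deterministic player picks $w_t\in\mathcal H$ and the adversary picks $g_t\in\mathcal H$. Until Section 6 we assume $\|g_t\|\le1$. Put $\theta_t=-\sum_{s\le t}g_s$ and
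$$\operatorname{Reward}_t=-\sum_{s\le t}\langle w_s,g_s\rangle,\qquad \operatorname{Regret}_t(u)=\langle u,\theta_t\rangle-\operatorname{Reward}_t .$$

A *profile* is a function $R:[0,\infty)\to[0,\infty]$ with $R(0)<\infty$. Infinite values allow for bounded comparator sets. The conjugate $R^*(x)=\sup_{U\ge0}(Ux-R(U))$ is convex and nondecreasing. The duality of reward and regret (McMahan and Orabona, 2014, Theorem 1) is the equivalence
$$\operatorname{Regret}_T(u)\le R(\|u\|)\ \text{ for all }u\quad\Longleftrightarrow\quad \operatorname{Reward}_T\ge R^*(\|\theta_T\|). \tag{1}$$

**The value of the game.** For a convex benchmark $B:\mathcal H\to\mathbb R$ that is bounded on bounded sets, let
$$V_T(B)=\inf_{\text{algorithms}}\ \sup_{g_1,\dots,g_T}\big(B(\theta_T)-\operatorname{Reward}_T\big).$$
Throughout, $f:[0,\infty)\to\mathbb R$ is convex and nondecreasing, and $V_T(f)$ is the value for $B(\theta)=f(\|\theta\|)$.

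**Probabilistic conventions.** We write $Z$ for a standard Normal variable, $\beta$ for a standard scalar Brownian motion, and $(x_n)$ for a simple random walk. All martingales start at zero. For a continuous vector martingale $X$, we write $[X]$ for the sum of the quadratic variations of its coordinates.

We will meet a reflected Brownian motion $\Gamma$ that is Markov in a filtration larger than its own. Allowing stopping times $\sigma$ of that filtration does not increase the value of a stopping problem. Indeed, the process $s\mapsto\mathbb P(\sigma\le s\mid\Gamma)$ is adapted to $\Gamma$. We may replace $\sigma$ by the first time this process exceeds an independent uniform variable, and then condition on that variable. The same remark applies to the walk.

## 3 Potential Functions and Martingales

We recall the standard duality between players and martingales (Abernethy et al., 2009; Foster et al., 2018) in the form we need. Omitted proofs are in the Appendix.

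**Lemma 1.** *Let $\varphi$ be a real function, bounded below, on the ball $\{\|h\|\le G\}$ with $G>0$. Suppose $\mathbb E\varphi(\xi)\le c$ for every centered $\xi$ taking finitely many values in the ball. Then there is $w\in\mathcal H$ with $\varphi(h)\le c+\langle w,h\rangle$ on the ball.*

Call a martingale $M_0,\dots,M_n$ a *tree* if it takes finitely many values. Let $q_t(\theta)$ be the supremum of $\mathbb EB(\theta+M_{T-t})$ over trees whose increments have norm at most one. Concatenating trees gives $\mathbb Eq_t(\theta+\xi)\le q_{t-1}(\theta)$ for $\xi$ as in Lemma 1 with $G=1$. Hence the player can choose $w_t$ so that
$$q_t(\theta_t)\le q_{t-1}(\theta_{t-1})-\langle w_t,g_t\rangle .$$
Summing gives $V_T(B)\le q_0(0)$. Conversely, every player has expected reward zero against $\theta_t=M_t$. Therefore
$$V_T(B)=\sup_M\mathbb EB(M_T), \tag{2}$$
and the player above attains this value. It remains to evaluate the supremum.

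## 4 Minimax Analysis for General Radial Benchmarks

For $v>0$ define
$$S_v(f)=\sup_{\sigma\le v}\ \mathbb Ef\Big(\sqrt{\beta_\sigma^2+v-\sigma}\Big),$$
where $\sigma$ ranges over stopping times. The choice $\sigma=0$ corresponds to the orthogonal adversary, and $\sigma=v$ to the parallel one.

Let $\tau_1=\pi/2$ and $\tau_{n+1}=\tau_n+1+1/(4\tau_n)$. Since $\tau_n\ge n+\frac12$, we have $\sum_{n<T}1/\tau_n\le\log T$, and so
$$\tau_T\le T+\tfrac14\log T+0.58 .$$

**Theorem 2.** *For every $f$ and $T$, we have $V_T(f)\le S_{\tau_T}(f)$. If $d\ge2$, $f$ is $L$-Lipschitz and $0\le m<T-1$, then*
$$V_T(f)\ge S_{T-1-m}(f)-L\sqrt T\,e^{-3m^2/(8T)} .$$
*In particular, for such $d$ and $f$, with absolute implied constants,*
$$-O\big(L\sqrt{\log T}\big)\ \le\ V_T(f)-S_T(f)\ \le\ O\big(L\log T/\sqrt T\big)\qquad(T\ge4). \tag{3}$$

We prove the upper bound by passing first to continuous time and then to one dimension.

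### 4.1 A Normal approximation with no loss in the constant

**Theorem 3.** *Let $M_0,\dots,M_T$ be a tree whose increments have norm at most one. It can be coupled with a continuous finite-dimensional martingale $X$ such that*
$$[X]_\infty\le\tau_T\qquad\text{and}\qquad\mathbb E[X_\infty\mid M_1,\dots,M_T]=M_T .$$
*Consequently $\mathbb EB(M_T)\le\mathbb EB(X_\infty)$ for every convex benchmark $B$.*

For a single Rademacher step this is Lemma 7 of McMahan and Orabona (2014). Applying that lemma in every round costs $\pi/2$ per round. We instead give each round a random duration, and absorb the fluctuation by rescaling the remaining rounds.

The construction uses Walsh's Brownian motion (Walsh, 1978; Barlow et al., 1989). Let $\xi$ be centered and finitely valued, with $\|\xi\|\le1$. Label the excursions of $|\beta|$ by independent copies of $\xi$. Let $\Xi_s$ be the current label, and put $X_s=|\beta_s|\Xi_s$. This process has two properties.

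* **It is a continuous martingale with $d[X]_s\le ds$.** Given the past at time $s$, later excursions contribute mean zero to $X_t$. The current one contributes $\Xi_s|\beta_s|$, because Brownian motion absorbed at zero is a martingale. During excursions $d[X]_s=\|\Xi_s\|^2ds$, and $d[X]$ does not charge $\{X=0\}$ by the occupation formula.
* **Labels are independent of durations.** If $\eta$ is a stopping time of $|\beta|$ with $\beta_\eta\ne0$ almost surely, then $\Xi_\eta$ is a copy of $\xi$ independent of $|\beta|$.

*Proof of Theorem 3.* We use induction on $T$. For $T=1$, take $\xi$ with the law of $M_1$, stop at time $\pi/2$, and let $M_1$ be the final label. This works because $\mathbb E|\beta_{\pi/2}|=1$.

For $T=n+1$, set
$$c=\tau_n^{-1/2},\qquad \kappa=\frac{\mathbb E|Z+c|}{\mathbb E|Z|},\qquad \tau=\kappa^2\tau_n .$$
The even function $c\mapsto\mathbb E|Z+c|$ has second derivative at most $\sqrt{2/\pi}=\mathbb E|Z|$. So $\kappa\le1+c^2/2$, and $\tau\le\tau_{n+1}$.

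Run Walsh's motion with labels distributed as $M_1$ until
$$\eta=\inf\{s:|\beta_s|=c\sqrt{\tau-s}\}.$$
Almost surely $\eta<\tau$, since $\beta_\tau\ne0$. Put $M_1=\Xi_\eta$ and $\Lambda=|\beta_\eta|=\sqrt{(\tau-\eta)/\tau_n}$. By the strong Markov property,
$$\sqrt\tau\,\mathbb E|Z|=\mathbb E|\beta_\tau|=\mathbb E\sqrt{\tau-\eta}\;\mathbb E|Z+c| .$$
Hence $\mathbb E\Lambda=1$.

Given $M_1$, use fresh randomness to generate the remaining $n$-step tree, together with the martingale $X'$ supplied by the induction hypothesis. After time $\eta$, continue $X$ with the increments of $\Lambda X'$. Then
$$[X]_\infty\le\eta+\Lambda^2\tau_n=\tau,\qquad X_\infty=\Lambda(M_1+X'_\infty).$$
Since $\Lambda$ is independent of $(M,X')$, the conditional mean of $X_\infty$ given $M$ is $M_{n+1}$. The last assertion is Jensen's inequality. ∎

### 4.2 One switch from parallel to orthogonal suffices

Kallenberg and Sztencel (1991) showed that the norm and quadratic variation of a vector martingale can be reproduced in two dimensions. Cox and Robinson (2021) solved a radial exit problem by switching between radial and tangential motion. We show that, for terminal values, all the tangential motion can be postponed to the end.

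**Theorem 4.** *Let $X$ be a continuous finite-dimensional martingale with $\mathbb E[X]_\infty<\infty$. On an extension of the probability space there are a filtration $(\mathcal G_s)$, a reflected Brownian motion $\Gamma$ that is strong Markov in it, a stopping time $\sigma$, and a $\mathcal G_\sigma$-measurable $D\ge0$, such that almost surely*
$$\|X_\infty\|^2=\Gamma_\sigma^2+D,\qquad [X]_\infty=\sigma+D .$$

The idea is to follow the scalar martingale $\|X\|^2-[X]$. Orthogonal motion freezes it, and parallel motion runs it as fast as possible. We construct a purely parallel process that traces the same scalar path, and show that it never needs more quadratic variation to do so.

### 4.3 The matching adversary

Define the discrete stopping value
$$\hat S_T(f)=\sup_{N\le T}\mathbb Ef\Big(\sqrt{x_N^2+T-N}\Big),$$
where $N$ ranges over stopping times of the walk.

**Lemma 5.** *If $f$ is $L$-Lipschitz and $0\le m<T-1$, then $\hat S_T(f)\ge S_{T-1-m}(f)-L\sqrt T e^{-3m^2/(8T)}$.*

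*Proof of Theorem 2.* For any tree in (2), Theorems 3 and 4 give
$$\mathbb Ef(\|M_T\|)\le\mathbb Ef\Big(\sqrt{\Gamma_\sigma^2+D}\Big)\le\mathbb Ef\Big(\sqrt{\Gamma_\sigma^2+\tau_T-\sigma}\Big)\le S_{\tau_T}(f).$$

For the lower bound, let the adversary walk on a line until time $N$. Afterwards it takes randomly signed unit steps orthogonal to the current sum. Then $\|M_T\|^2=x_N^2+T-N$. So $V_T(f)\ge\hat S_T(f)$, and Lemma 5 applies.

Finally, Brownian scaling gives $S_v(f)=\sup\mathbb Ef(\sqrt v\,\zeta)$ over the variables $\zeta=\sqrt{\beta_\sigma^2+1-\sigma}$ with $\sigma\le1$. These satisfy $\mathbb E\zeta^2=1$, so $|S_v(f)-S_{v'}(f)|\le L|\sqrt v-\sqrt{v'}|$. Taking $m=\sqrt{\frac43T\log T}$ gives (3). ∎

## 5 The Achievable Bounds for Known $T$

### 5.1 A necessary and sufficient condition

**Theorem 6.** *Let $d\ge2$ and let $\rho$ be a profile. The following are equivalent.*

1. *There are algorithms, one for each horizon $T$, whose worst-case regrets $R_T(U)$ against comparators of norm $U$ satisfy $\limsup_T R_T(U)/\sqrt T\le\rho(U)$ for every $U$.*
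2. *$\mathbb E\rho^*\big(\sqrt{\beta_\sigma^2+1-\sigma}\big)\le0$ for every stopping time $\sigma\le1$.*
3. *For every $T\ge1$ there is an algorithm with $\operatorname{Regret}_T(u)\le\rho(\|u\|)\sqrt{\tau_T}$ for all $u\in\mathcal H$.*

*Proof.* Assume condition 2. Taking $\sigma=1$ shows that the nondecreasing function $\rho^*$ is finite. The conjugate of $\sqrt{\tau_T}\rho$ is $f(x)=\sqrt{\tau_T}\,\rho^*(x/\sqrt{\tau_T})$. By Theorem 2,
$$V_T(f)\le S_{\tau_T}(f)=\sqrt{\tau_T}\,S_1(\rho^*)\le0 .$$
With (1) this gives condition 3, which clearly implies condition 1.

Assume condition 1. Let $F\ni0$ be a finite set on which $\rho$ is finite, and put $f_F(x)=\max_{U\in F}(Ux-\rho(U))$. The benchmark $\sqrt Tf_F(\cdot/\sqrt T)$ has value at most $o(\sqrt T)$, and its Lipschitz constant does not depend on $T$. So (3) gives $S_1(f_F)\le0$. A supremum of continuous functions on $[0,\infty)$ equals the supremum of a countable subfamily. Thus $f_F\uparrow\rho^*$ along a sequence of finite sets, and monotone convergence gives condition 2. ∎

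The algorithm in condition 3 is the exact minimax player of Section 3. Its potentials are radial, so it can be obtained by iterating the scalar one-round problem of McMahan and Orabona (2014, Appendix A.5).

### 5.2 The optimal reduction to the line

The next result is non-asymptotic, so it also covers constant regret at the origin. Call $r$ a *scalar bound* if $r(0,\cdot)$ is finite and one algorithm on $\mathbb R$ guarantees $\operatorname{Regret}_t(u)\le r(|u|,t)$ for all $u$ and all $0\le t\le T$. Define
$$r^\sharp(U)=\sup_{0\le U'\le U,\ 0\le t\le T}\Big[r(U',t)+\sqrt{(U^2-U'^2)(T-t)}\Big].$$

**Corollary 7.** *Let $d\ge2$.*

*(a) Every profile $R$ achievable in $\mathcal H$ at horizon $T$ satisfies $R\ge r^\sharp$ for some scalar bound $r$.*

*(b) Let $r$ be a scalar bound and $0<\delta\le W\sqrt T$. Suppose that $m=\sqrt{\frac83T\log(W\sqrt T/\delta)}$ is less than $T-1$. Then an algorithm in $\mathcal H$ guarantees*
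$$\operatorname{Regret}_T(u)\le\sqrt{\frac{\tau_T}{T-1-m}}\,\big(r^\sharp(\|u\|)+\delta\big)\qquad\text{for all }\|u\|\le W .$$

The factor in (b) tends to one whenever $\log(W/\delta)=o(T)$.

*Proof.* Both parts use the identity
$$U\sqrt{x^2+T-t}=\max_{0\le U'\le U}\Big[U'|x|+\sqrt{(U^2-U'^2)(T-t)}\Big]. \tag{4}$$

(a) Run the algorithm on gradients from a line, and project its plays onto that line. After round $t$ the adversary could finish with orthogonal unit steps, choosing their signs so that the player gains nothing. By (1), therefore,
$$\operatorname{Reward}_t\ge R^*\Big(\sqrt{\theta_t^2+T-t}\Big)\qquad(0\le t\le T). \tag{5}$$
By (4), this says that $r(U',t)=\inf_{U\ge U'}\big[R(U)-\sqrt{(U^2-U'^2)(T-t)}\big]$ is a scalar bound. It satisfies $r^\sharp\le R$.

(b) Let $R=r^\sharp$ on $[0,W]$ and $R=\infty$ elsewhere, so that $R^*$ is $W$-Lipschitz. By (4), the scalar algorithm satisfies (5). Its expected reward against a stopped walk is zero, so $\hat S_T(R^*)\le0$. Lemma 5 gives $S_{T-1-m}(R^*)\le\delta$. Hence $\rho=(R+\delta)/\sqrt{T-1-m}$ satisfies condition 2 of Theorem 6, and condition 3 is the claim. ∎

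### 5.3 The price of dimension

On the line, the counterpart of condition 2 is the Normal limit of Cover's condition, $\mathbb E\rho^*(|Z|)\le0$.

**Corollary 8.** *If $\mathbb Ef(|Z|)<\infty$, then*
$$\mathbb Ef(|Z|)\le S_1(f)\le\mathbb Ef\big(\sqrt{\pi/2}\,|Z|\big).$$
*The first inequality is an equality if and only if $y\mapsto f(\sqrt y)$ is convex.*

Thus, if $\rho$ satisfies Cover's condition, then $\sqrt{\pi/2}\,\rho$ is achievable in every Hilbert space. This factor is sharp for $f(x)=x$, where $S_1(f)=1$. The equality case shows that the parallel condition of McMahan and Orabona is, in the limit, necessary as well as sufficient for the scalar and Hilbert values to agree.

As an example, consider regret $\gamma\sqrt T$ on the unit ball together with total loss at most $\epsilon\sqrt T$, where $\gamma\ge\epsilon$. By Theorem 6, this pair is asymptotically achievable exactly when
$$\sup_{\sigma\le1}\mathbb E\Big(\sqrt{\beta_\sigma^2+1-\sigma}-(\gamma-\epsilon)\Big)_+\le\epsilon .$$
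Zhang and Ramdas (2026) solve the scalar version of this problem. For $\gamma-\epsilon\ge1$, the choice $\sigma=0$ earns nothing, and $\sigma=1$ is strictly suboptimal by Corollary 8. So the adversary really does need both kinds of play.

## 6 The Achievable Bounds for Unknown $T$

Now the game has no horizon. Before round $t$ the adversary announces $G_t>0$, and it must then play $\|g_t\|\le G_t$. Time is measured by $v_t=\sum_{s\le t}G_s^2$. Freund (2021) uses such a clock for prediction with experts, and Harvey et al. (2023) relate the anytime regret for two experts to Brownian stopping.

Let $R(\cdot,v)$ be a profile for each $v\ge0$. We call $R$ *concave in time* if each $R(U,\cdot)$ is either identically infinite, or finite, continuous and concave. Put
$$b(x,v)=\sup_{U\ge0}\big(Ux-R(U,v)\big).$$

**Theorem 9.** *Let $R$ be concave in time and let $d\ge1$. Some algorithm guarantees $\operatorname{Regret}_t(u)\le R(\|u\|,v_t)$ for all $t$ and $u$ if and only if*
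$$\mathbb E\,b(|\beta_\sigma|,\sigma)\le0\qquad\text{for every bounded stopping time }\sigma. \tag{6}$$
*In particular, $R$ is achievable on the line if and only if it is achievable in every Hilbert space.*

With $G_t\equiv1$, condition (6) gives regret at most $R(\|u\|,T)$ at every $T$, with no discretization error. The proof of necessity uses only constant sequences $G_t\equiv a$. So for bounds of the form $\rho(U)\sqrt T$, rescaling shows that (6) is also necessary when $G_t\equiv1$.

That proof also has $\|g_t\|=G_t$, so (6) is necessary for bounds in terms of $\sum_t\|g_t\|^2$, such as those studied by Cutkosky and Orabona (2018) and Zhang et al. (2024). It is nearly sufficient for them too, without announcements.

**Corollary 10.** *Let $R$ be concave in time and satisfy (6). Fix $K\ge1$ and $\epsilon>0$, and write $v=K^2+\sum_{t\le T}\|g_t\|^2$. There is an algorithm, told only that $\|g_t\|\le1$, that guarantees*
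$$\operatorname{Regret}_T(u)\le\epsilon+(1+1/K)^3R(\|u\|,v)$$
*for all $T$ and $u$ such that $v\ge16K^4\log\big(e+4R(\|u\|,v)/\epsilon\big)$.*

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $\hat\varphi(h)$ be the supremum of $\mathbb E\varphi(\xi)$ over finitely valued $\xi$ in the ball with mean $h$. This function is concave, dominates $\varphi$, and has $\hat\varphi(0)\le c$. Mixing $\xi$ equally with the constant $-h$ shows that $\hat\varphi(h)\le2c-\inf\varphi$. A bounded concave function on a ball is continuous in the interior, so it has a supergradient $w$ at zero. Then $\varphi(h)\le\hat\varphi(h)\le c+\langle w,h\rangle$. ∎

### A.2 Proof of Theorem 4

**The scalar path.** Let $Y=\|X\|^2-[X]=2\int\langle X,dX\rangle$ and $A=[Y]$. Then
$$dA_t\le4\|X_t\|^2\,d[X]_t , \tag{7}$$
so $A_\infty<\infty$ almost surely. By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Theorem V.1.7), $Y_t=\omega(A_t)$ for a Brownian motion $\omega$ in an extension $(\mathcal F_a)$ of the time-changed filtration. There $A_\infty$ is a stopping time, and the whole path of $X$ is $\mathcal F_{A_\infty}$-measurable.

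**The parallel clock.** We use the following fact about Bessel processes of dimension $\nu>1$ (Revuz and Yor, 1999, Section XI.1). The equation $dQ=2\sqrt Q\,d\omega+\nu\,da$ with $Q_0=0$ has a unique strong solution. Its square root $P$ satisfies $P_a=\omega_a+\frac{\nu-1}2\int_0^aP_z^{-1}dz$, and the integral is finite.

Take $\nu=3/2$, so that
$$P_a=\omega_a+C(a)\ge0,\qquad C(a)=\int_0^a\frac{dz}{4P_z}.$$
The clock $C$ is continuous and strictly increasing. It is unbounded because $C\ge-\omega$.

Let $\alpha=C^{-1}$, $\mathcal G_s=\mathcal F_{\alpha(s)}$, and $N_s=P_{\alpha(s)}$. Then $N_s-s=\omega(\alpha(s))$ is a continuous $\mathcal G$-local martingale with quadratic variation $\alpha(s)=4\int_0^sN_z\,dz$. Hence
$$dN_s=2\sqrt{N_s}\,d\omega'_s+ds$$
for a $\mathcal G$-Brownian motion $\omega'$. This is the squared Bessel equation of dimension one. So $\Gamma=\sqrt N$ is a reflected Brownian motion, strong Markov in $(\mathcal G_s)$.

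**The comparison.** Since $\|X_t\|^2=Y_t+[X]_t$ and $P_{A_t}=Y_t+C(A_t)$, we may define
$$D_t=[X]_t-C(A_t)=\|X_t\|^2-P_{A_t}.$$
On any interval where $D_t<0$ we have $P_{A_t}>\|X_t\|^2\ge0$. There (7) gives
$$dC(A_t)=\frac{dA_t}{4P_{A_t}}\le d[X]_t ,$$
so $D$ is nondecreasing on that interval. Since $D$ is continuous and $D_0=0$, it never becomes negative.

Set $\sigma=C(A_\infty)$ and $D=D_\infty$. Since $\{\sigma\le s\}=\{A_\infty\le\alpha(s)\}$, the time $\sigma$ is a $\mathcal G$-stopping time and $\mathcal F_{A_\infty}\subseteq\mathcal G_\sigma$. Finally $\Gamma_\sigma^2=P_{A_\infty}$, so the two expressions for $D_\infty$ give the two identities. ∎

### A.3 Proof of Lemma 5

Let $t_0=0$, and let $t_{n+1}$ be the first time after $t_n$ at which $\beta$ has moved by one. Then $x_n=\beta(t_n)$ is a simple random walk. The durations are i.i.d., with Laplace transform $1/\cosh\sqrt{2\lambda}$.

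We have $\log\cosh\sqrt{2\lambda}\ge\lambda-\lambda^2/3$. Apply the maximal inequality to the mean-one martingale $e^{-\lambda t_n}\cosh^n\sqrt{2\lambda}$, with $\lambda=3m/(2T)$. This gives
$$\mathbb P(t_n\le n-m\text{ for some }n\le T)\le e^{-\lambda m+\lambda^2T/3}=e^{-3m^2/(4T)} . \tag{8}$$

Put $v=T-1-m$ and fix a stopping time $\sigma\le v$. Let
$$\zeta=\sqrt{\beta_\sigma^2+v-\sigma},\qquad N=\min\{n:t_n\ge\sigma\},\qquad E=\{N\le\sigma+1+m\}.$$
The index $N$ is a stopping time for the Brownian filtration sampled at the times $t_n$. Both $N$ and $E$ are determined at time $\sigma$.

On $E$ we have $T-N\ge v-\sigma\ge0$. Between $\sigma$ and $t_N$ the path stays in an interval of length two, so the conditional mean of $x_N$ at time $\sigma$ is $\beta_\sigma$. The map $x\mapsto f(\sqrt{x^2+T-N})$ is convex. So on $E$ the conditional expected payoff of stopping at $N\wedge T$ is at least $f(\zeta)$.

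Off $E$, the payoff is at least $f(0)\ge f(\zeta)-L\zeta$. Moreover, $n=\min(N-1,T)$ then satisfies $t_n<\sigma<n-m$, so (8) bounds $\mathbb P(E^c)$. Since $\mathbb E\zeta^2=v\le T$, Cauchy–Schwarz gives
$$\hat S_T(f)\ge\mathbb Ef(\zeta)-L\sqrt T\,e^{-3m^2/(8T)}.$$
Take the supremum over $\sigma$. ∎

### A.4 Proof of Corollary 8

The first inequality is the choice $\sigma=1$.

For the second, fix $s>0$ and let $\psi(y)=\mathbb E|\sqrt y+\sqrt sZ|$. Its derivative $\mathbb P(\sqrt s|Z|\le\sqrt y)/(2\sqrt y)$ is decreasing, so $\psi$ is concave. With $Z'$ an independent standard Normal variable,
$$\mathbb E|x+\sqrt sZ|=\psi(x^2)\ge\mathbb E\psi(x^2Z'^2)=\sqrt{2/\pi}\,\sqrt{x^2+s}.$$
This also holds for $s=0$. Thus $\sqrt{\beta_\sigma^2+1-\sigma}$ is at most the conditional mean of $\sqrt{\pi/2}\,|\beta_1|$ at time $\sigma$. Jensen's inequality gives the bound.

Now let $F(y)=f(\sqrt y)$. The variable $\beta_\sigma^2+1-\sigma$ is the conditional mean of $\beta_1^2$. So $\sigma=1$ is optimal if $F$ is convex.

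Conversely, suppose $\sigma=1$ is optimal. Then
$$F(x^2+s)\le\mathbb EF\big((x+\sqrt sZ)^2\big)\qquad\text{for all }x\text{ and }0<s<1. \tag{9}$$
Otherwise it would be strictly better to stop at time $1-s$ on the open set where (9) fails.

If $F$ is not convex, it exceeds one of its chords somewhere. Subtract that chord, add a small convex quadratic, and take an interior maximum. This gives $y_0>0$ and a quadratic $p$ with $p''<0$, such that $F\le p$ near $y_0$ with equality at $y_0$.

Apply (9) with $x=\sqrt{y_0-s}$ and let $s\downarrow0$. The variable $(x+\sqrt sZ)^2$ has mean $y_0$ and variance $4y_0s+o(s)$. Its values outside a neighborhood of $y_0$ contribute $o(s)$, because $\mathbb Ef(|Z|)<\infty$. Hence $F(y_0)\le F(y_0)+2y_0p''s+o(s)$, a contradiction. ∎

### A.5 Proof of Theorem 9

A nonnegative concave function on $[0,\infty)$ is nondecreasing and grows at most linearly. So $b(x,\cdot)$ is convex and nonincreasing. Also, $b$ is jointly lower semicontinuous, and $b(x,v)\ge-R(0,v)$.

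**Sufficiency.** Consider finite trees, with leaves at arbitrary depths, in which each internal node carries a number $G>0$ and a centered increment $\xi$ with $\|\xi\|\le G$. At the random leaf reached, let $M$ be the sum of the increments and $J$ the sum of the numbers $G^2$. We claim that
$$\mathbb Eb(\|M\|,J)\le0 . \tag{10}$$

At each node, run a fresh Walsh motion with labels $\xi/G$ until $|\beta|$ reaches $G$. Its displacement has the law of $\xi$. Its duration has mean $G^2$ and is independent of the displacement. Concatenating these motions gives a continuous martingale with $X_\infty=M$. Its total duration $\Theta$ satisfies $[X]_\infty\le\Theta$ and $\mathbb E[\Theta\mid\text{leaf}]=J$. By Jensen's inequality, monotonicity and Theorem 4,
$$\mathbb Eb(\|M\|,J)\le\mathbb Eb(\|M\|,\Theta)\le\mathbb Eb(\|X_\infty\|,[X]_\infty)=\mathbb Eb\Big(\sqrt{\Gamma_\sigma^2+D},\ \sigma+D\Big).$$

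Let $\sigma'$ be the first time from $\sigma$ on at which $\Gamma$ reaches $\sqrt{\Gamma_\sigma^2+D}$. Then $\mathbb E[\sigma'\mid\mathcal G_\sigma]=\sigma+D$. By Jensen's inequality again, the last expectation is at most $\mathbb Eb(\Gamma_{\sigma'},\sigma')$.

Since $\mathbb E\sigma'<\infty$, the variable $R(0,\sigma')$ is integrable. We may therefore apply (6) to $\sigma'\wedge n$ and use Fatou's lemma. This gives $\mathbb Eb(\Gamma_{\sigma'},\sigma')\le0$, proving (10).

Now define
$$q(\theta,v)=\sup\mathbb Eb(\|\theta+M\|,v+J),$$
where the supremum is over all such trees, including the empty one. Then $q(0,0)\le0$ and $q(\theta,v)\ge b(\|\theta\|,v)$. Concatenation gives
$$\mathbb Eq(\theta+\xi,v+G^2)\le q(\theta,v)$$
for every centered, finitely valued $\xi$ with $\|\xi\|\le G$.

If $q(\theta,v)$ is finite, taking $\xi=\pm h$ shows that $q(\theta+h,v+G^2)$ is finite for $\|h\|\le G$. So Lemma 1 applies in each round, and supplies $w_t$ with
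$$q(\theta_t,v_t)\le q(\theta_{t-1},v_{t-1})-\langle w_t,g_t\rangle .$$
Summing gives $\operatorname{Reward}_t\ge b(\|\theta_t\|,v_t)$, which is the required bound by (1).

**Necessity.** Let $\sigma\le k$. Embed in $\beta$ a walk with steps $\pm a$, at times $t_n$ as in Appendix A.3. The adversary plays this walk along a line, announcing $G_t=a$. Put
$$n_a=\lceil(k+1)/a^2\rceil,\qquad N=n_a\wedge\min\{n:t_n\ge\sigma\}.$$
The expected reward at round $N$ is zero, so $\mathbb Eb(|\beta(t_N)|,a^2N)\le0$.

The durations have mean $a^2$ and variance $\frac23a^4$. By Kolmogorov's inequality, $\max_{n\le n_a}|t_n-a^2n|\to0$ in probability as $a\to0$. Hence $(\beta(t_N),a^2N)\to(\beta_\sigma,\sigma)$ almost surely along a subsequence. For $a\le1$ the payoffs are bounded below by $-R(0,k+2)$. Lower semicontinuity and Fatou's lemma give (6). ∎

### A.6 Proof of Corollary 10

Divide time into phases, ending a phase when the sum of its gradients reaches norm at least $K$. Run the algorithm of Theorem 9 with one round per phase, giving it the phase sums and announcing $G=K+1$. At time $T$, treat the unfinished phase, possibly empty, as its last round.

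Let $h_t$ be the sum of the gradients preceding $g_t$ in the same phase, so $\|h_t\|<K$. Put $y_t=2\langle h_t,g_t\rangle$ and $Y=\sum_{t\le T}y_t$. The squared norms of the phase sums add up to $\sum_t\|g_t\|^2+Y$. If $n$ phases are complete, it follows that
$$(K+1)^2(n+1)\le(1+1/K)^2(v+Y).$$
Write $\bar R=R(\|u\|,v)$. By monotonicity and concavity in time, the regret of these plays is at most
$$(1+1/K)^2\,(1+Y_+/v)\,\bar R . \tag{11}$$

To cover large values of $Y$ we add a side bet. Let $\eta=1/(8K^3)$ and $E_t=\epsilon\prod_{s\le t}(1+\eta y_s)$. Adding $-2\eta E_{t-1}h_t$ to the play in round $t$ adds $E_T-\epsilon$ to the total reward. We have $|\eta y_t|\le\frac14$ and $\sum_ty_t^2\le4K^2v$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac14$,
$$E_T\ge\epsilon\exp\big(\eta(Y-v/(2K))\big)>0 .$$

If $Y\le v/K$, the claim follows from (11). Otherwise write $Y=zv/K$ with $z>1$, so that (11) is at most $(1+1/K)^2\bar R+4z\bar R$. Let $\ell=v/(16K^4)$. The hypothesis gives $\ell\ge1$ and $\epsilon e^\ell\ge4\bar R$, so
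$$E_T\ge\epsilon e^{z\ell}\ge\epsilon ze^{\ell}\ge4z\bar R .$$
The total regret is then at most $\epsilon+(1+1/K)^2\bar R$. ∎
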